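# A Dichotomy for Generalized Mixing Sets with Large Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed integer sets whose constraint matrix has full column rank and bounded primal treedepth, as the matrix of a mixing set does. The entries are $0$, $\pm1$, or plus or minus one of a fixed number of large integers. For every family of such integers we prove that one of two things happens. In the first case, at every fixed depth, one can optimize and write down an extended formulation of the convex hull with a polynomial number of arithmetic and rounding operations, independently of the magnitude of the data. In the second, at some fixed depth, the extension complexity can be exponential in the square root of the number of variables and constraints. The first case occurs exactly when the number of extreme points stays bounded in each fixed dimension.

Matrices with entries in $\{0,\pm1,\pm C\}$ fall in the first case, wherever the entries $\pm C$ are placed. With entries in $\{0,\pm1,\pm L,\pm C\}$, feasibility is NP-complete at a fixed depth, even if $L$ divides $C$. The main tool is an algorithm that computes mixed integer hulls in fixed dimension with a number of operations polynomial in the number of rows and in the worst-case number of extreme points.

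## 1 Introduction

Our subject is the mixed integer set

$$X=\{w\in\mathbb R^p\times\mathbb Z^n:\ Aw\ge b\},\tag{1}$$

where $A$ is an integer matrix with $m$ rows and full column rank $d=p+n$, and $b$ is rational. The *size* of $X$ is $N=m+d$.

We say that $X$ has *depth* at most $h$ if its variables can be arranged in a rooted forest, with at most $h$ variables on each root-leaf path, so that the support of every row lies on one such path. This parameter is also called primal treedepth. For $\gamma\in\mathbb Z^\nu$, we call $X$ a *$\gamma$-set* if all entries of $A$ belong to $\{0,\pm1,\pm\gamma_1,\dots,\pm\gamma_\nu\}$. We fix $\nu$ and let $\gamma$ range over a family $\Gamma\subseteq\mathbb Z^\nu$. Right-hand sides and objectives are never restricted.

The basic example of depth two is the mixing set

$$s+C_tz_t\ge b_t\ \ (1\le t\le n),\qquad s\ge0,\qquad z\in\mathbb Z^n.$$

Günlük and Pochet [2001] described its convex hull when the capacities $C_t$ are equal. Constantino, Miller and Van Vyve [2010] did so for two capacities $L$ and $C$ with $C/L$ integer, in which case the nonzero entries become $1$ and $C/L$ after scaling. Their bounds on the number of extreme points, on the size of an extended formulation and on the work needed for separation depend on $n$ alone.

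Longer divisible chains of capacities were treated by Zhao and de Farias [2008] and by Conforti and Zambelli [2009]. Without divisibility, the Euclidean algorithm enters the description of even very small sets (Agra and Constantino [2006]), and with arbitrarily many capacities optimization is NP-hard (Eisenbrand and Rothvoß [2009]).

These results concern one particular placement of the coefficients. We ask which coefficients give such behavior for *every* set of bounded depth. Call $\Gamma$ **tame** if, for each $d$, the number of extreme points of $\operatorname{conv}(X)$ is bounded over all $\gamma\in\Gamma$ and all $\gamma$-sets with at most $d$ variables. Otherwise call it **wild**. An *operation* is an addition, subtraction, multiplication, division, comparison or rounding of rational numbers. Our main result, Theorem 13, is the following dichotomy.

- If $\Gamma$ is tame, then for every fixed depth one can optimize over $X$, and write down an extended formulation of $\operatorname{conv}(X)$, with $N^{O(1)}$ operations on numbers of polynomial length. The constants depend only on $\Gamma$ and the depth.
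- If $\Gamma$ is wild, then at some fixed depth there are sets of arbitrarily large size $N$ whose extended formulations all need $2^{\Omega(\sqrt N)}$ inequalities.

A family is tame whenever its coefficients are fixed polynomials in one integer (Theorem 14). Thus the data-independent polynomial bounds of Constantino et al. for optimization and extended formulations have analogues for all sets of bounded depth with entries in $\{0,\pm1,\pm C\}$. Two divisible magnitudes are the limit: with three magnitudes $1\mid L\mid C$, feasibility is NP-complete at a fixed depth (Theorem 15).

For matrices with bounded entries, bounded depth is known to give efficient algorithms (Aschenbrenner and Hemmecke [2007], Koutecký et al. [2018], Brand et al. [2021]). Cslovjecsek et al. [2024] and Eisenbrand and Rothvoß [2025] allow arbitrary entries in the first-stage columns of a two-stage program. They do not allow them in the second-stage columns, where the capacities of a mixing set lie. All these algorithms have much better exponents than ours on the instances that they cover.

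In fixed dimension, the standard bounds on the number of extreme points (Cook et al. [1992]) and on the number of operations (Lenstra [1983], Eisenbrand [2003]) grow with the length of the data. Calegari and Walker [2013] and Shen [2018] analyzed integer hulls in fixed dimension when both the matrix and the right-hand side are polynomial in one parameter. To our knowledge, the dichotomy, Theorem 15, the resulting algorithm for one large coefficient, and the operation bound of Theorem 8 are new.

### Lot Sizing with Lower Bounds and Startups

Consider a scenario tree with $T$ periods, in which node $v$ has parent $v'$ and demand $\delta_v$. Stock $s$, production $x$, set-ups $y$ and startups $e$ satisfy

$$s_{v'}+x_v=\delta_v+s_v,\qquad Ly_v\le x_v\le Cy_v,\qquad y_v-y_{v'}\le e_v\le y_v,$$

with $s\ge0$ and $y,e$ nonnegative integers. The depth is at most $4T$. If $L$ divides $C$, measuring quantities in units of $L$ leaves only the entries $0$, $\pm1$ and $\pm C/L$. Our positive result therefore applies for fixed $T$, with any number of scenarios and any linear costs, although each $y_v$ carries both coefficients. It does not apply when $T$ is unbounded.

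In Section 2 we relate extreme points to boxes that contain no nonzero lattice point. Section 3 gives the algorithm for fixed dimension. Tame families are treated in Section 4 and wild families in Section 5. Section 6 locates the divisible cases, and Section 7 lists some open questions.

## 2 Empty Boxes and Extreme Points

Write $A=(G\ H)$, where $G$ holds the continuous columns. A *direction* is an element of $\mathbb R^p\times\mathbb Z^n$. Inequalities and absolute values of vectors are componentwise, and $\Pi\sigma$ is the product of the entries of $\sigma$. In Sections 2 and 3, the letter $c$ and the $O(\cdot)$ notation stand for constants that depend only on $d$ and on the parameter $R$ below.

A vector $\sigma\in[0,\infty]^m$ is **empty** for $A$ if no nonzero direction $u$ satisfies $|Au|\le\sigma$. For $R\ge1$, a point $w\in X$ is **$R$-rigid** if $(Aw-b)/R$ is empty. Every extreme point of $\operatorname{conv}(X)$ is $R$-rigid, since $|Au|\le Aw-b$ implies $w\pm u\in X$. This is the reflection argument of Shevchenko and of Hayes and Larman (see Zolotykh [2006]).

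Let $\hat A$ be $A$ with the unit rows of the integer variables appended. Define $V(A)$ as the largest number of extreme points of the convex hull of a set (1) whose matrix consists of rows of $\hat A$, over all right-hand sides.

A **corner** of $A$ is a pair $(J,K)$ of disjoint sets of $p$ and $n$ rows such that $G_J$ and

$$B=H_K-G_KG_J^{-1}H_J$$

are nonsingular. A direction $u=(x,z)$ with $A_Ju=0$ is determined by $z$, and $A_Ku=Bz$. We regard $B$ as a matrix with integer variables only, and put

$$\Delta=|\det B|,\qquad \kappa(B)=\frac1\Delta\operatorname{vol}\{\sigma\ge0:\ \sigma\text{ is empty for }B\}.$$

The lattice $B\mathbb Z^n$ has a nonzero point on every axis, so $\kappa(B)$ is finite. By Minkowski's theorem, every empty $\sigma$ has $\Pi\sigma<\Delta$. If $n=0$ we set $\kappa(B)=\Delta=1$, and the statements below about $B$ are trivial.

**Example 1.** Consider $s+Lz_1\ge b_1$, $s+Cz_2\ge b_2$, $s\ge0$. Let $J$ be the first row and $K$ the other two. Up to order,

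$$Bz=(-Lz_1,\ Cz_2-Lz_1),\qquad \Delta=LC.$$

If $L$ divides $C$, the empty vectors form the set $[0,L)\times[0,C)\ \cup\ [0,C)\times[0,L)$. Hence $\kappa(B)=2-L/C<2$. □

**Lemma 1** *If $\sigma$ is finite and empty for $A$, there is a corner with $\sigma_J=0$ and $\sigma_K/d$ empty for $B$.*

**Proof:** The rows of $G$ with $\sigma_j=0$ have rank $p$. Otherwise a short vector $x\ne0$ in their kernel would give $|A(x,0)|\le\sigma$. Choose $J$ among these rows with $G_J$ nonsingular, and let $M=H-GG_J^{-1}H_J$. Then $M$ has rank $n$, its rows in $J$ vanish, and $\sigma$ is empty for $M$. Since $M\mathbb Z^n$ is discrete, some $\sigma'>\sigma$ is still empty for $M$.

Choose $n$ rows $K$ maximizing $|\det M_K|/\Pi\sigma'_K$. By Cramer's rule, each $M_j/\sigma'_j$ is a combination of the rows $M_i/\sigma'_i$, $i\in K$, with coefficients in $[-1,1]$. So for integer $z$, $|M_Kz|\le\sigma_K/d$ implies $|Mz|\le\sigma'$, and hence $z=0$. □

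Let $\theta=2\cdot3^n$. Let $\mathcal D(B)$ be the set of vectors $\tau$ whose entries are integer powers of two, such that $\tau/\theta$ is empty for $B$ and $\Pi\tau\ge2^{-n}\Delta$. The next lemma is a local form of Siegel's solution to Mordell's problem on lattice-free boxes (see Davenport [1937]).

**Lemma 2** *Every $\sigma$ that is empty for $B$ satisfies $\sigma\le\tau$ for some $\tau\in\mathcal D(B)$. Moreover $|\mathcal D(B)|\le(4\theta)^n\kappa(B)$.*

**Proof:** Enlarging $\sigma$ slightly, assume $\sigma>0$. Let $\varepsilon=3^{-n}$. Starting from $\sigma$, we modify the coordinates $j=1,\dots,n$ in turn.

At step $j$, consider the nonzero lattice points whose other coordinates are bounded in absolute value by the current vector. Choose one, $v^j$, with $\tau_j=|v^j_j|$ smallest, and take $v^j_j>0$. The current vector is empty, so $\tau_j>\sigma_j$. Replace its $j$th coordinate by $\varepsilon\tau_j$, which keeps it empty. At the end, $\varepsilon\tau$ is empty and $\tau>\sigma$.

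The matrix $P_{ij}=v^j_i/\tau_i$ has unit diagonal. Its entries have absolute value at most $1$ below the diagonal and at most $\varepsilon$ above it. Hence

$$\sum_{j\ne i}|P_{ij}|\,3^j<\frac{3^i}2+\frac32\le3^i .$$

By Gershgorin's theorem applied to the similar matrix $(3^{-i}P_{ij}3^j)$, every eigenvalue of $P$ is at distance less than $1$ from $1$. So $0<|\det P|<2^n$. The $v^j$ are therefore independent, and

$$\Delta\le|\det(v^1,\dots,v^n)|<2^n\,\Pi\tau.$$

Rounding each $\tau_j$ up to a power of two gives a member of $\mathcal D(B)$.

For $\tau\in\mathcal D(B)$, the boxes $\prod_j(\tau_j/2\theta,\ \tau_j/\theta]$ are pairwise disjoint and consist of empty vectors. Each has volume at least $(4\theta)^{-n}\Delta$, which proves the bound. □

The following averaging argument is in the spirit of Veselov (see Zolotykh [2006]) and of Bárány and Matoušek [2005].

**Lemma 3** *Every corner of $\hat A$ satisfies $\kappa(B)\le n^nV(A)$.*

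**Proof:** Let $E$ be the set of $\sigma>0$ such that $n\sigma$ is empty for $B$. It is open and has volume $n^{-n}\kappa(B)\Delta$. Averaging $f$ over a fundamental cell of $B\mathbb Z^n$ gives an $f$ such that at least $n^{-n}\kappa(B)$ integer points $z$ have $Bz-f\in E$. As $E$ is open, we may take $f$ rational.

Take such a $z$ and put $\sigma=Bz-f$. If an integer $z'$ satisfies $Bz'\ge f$ and $\sum_j(Bz'-f)_j/\sigma_j\le n$, then $|B(z'-z)|\le n\sigma$, so $z'=z$. Thus $z$ is an extreme point of the integer hull of $Bz\ge f$. This hull is the face $\hat A_Jw=0$ of the mixed integer hull of $\hat A_Jw\ge0$, $\hat A_Kw\ge f$. □

Let $\mathcal K(A)$ consist, over all corners of $A$, of the vectors $\tau$ with $\tau_J=0$, $\tau_K/d\in\mathcal D(B)$, and all other entries $\infty$.

**Proposition 4**

1. *Every finite $\sigma$ that is empty for $A$ satisfies $\sigma\le\tau$ for some $\tau\in\mathcal K(A)$. For every $\tau\in\mathcal K(A)$, the vector $\tau/(d\theta)$ is empty.*
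2. *For every $f\in\mathbb R^m$, at most $c|\mathcal K(A)|$ directions $w$ have $|Aw-f|/R$ empty. In particular, $X$ has at most $c|\mathcal K(A)|$ $R$-rigid points.*
3. *$|\mathcal K(A)|\le\sum_{\text{corners}}|\mathcal D(B)|\le c\,m^dV(A)$.*

**Proof:** Part 1 follows from Lemmas 1 and 2 and the definition of $\mathcal D(B)$. Part 3 follows from Lemmas 2 and 3, as there are at most $m^d$ corners.

For part 2, such a $w$ satisfies $|Aw-f|\le R\tau$ for some $\tau\in\mathcal K(A)$. Cut each of the $n$ sides of this box indexed by $K$ into $\lceil2Rd\theta\rceil$ equal parts. Two points in the same cell differ by a direction $u$ with $|Au|\le\tau/(d\theta)$, so they coincide. □

## 3 Computing the Convex Hull in Fixed Dimension

We now compute $\operatorname{conv}(X)$ with a number of operations controlled by $V=V(A)$. Some dependence of this kind is needed, since no bounded number of operations decides whether two integers are coprime (Mansour et al. [1991]). Fix a corner with $n\ge1$.

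### 3.1 Reducing the Basis

Let $M$ be the $2n\times n$ matrix obtained by stacking $B$ and the identity. A *form* is a function

$$Q(z)=\sum_j\omega_j(M_jz)^2,$$

where $\omega\ge0$ and $\omega$ is positive on the identity rows.

The *flag* of a basis $u_1,\dots,u_n$ of $\mathbb Z^n$ is the sequence of subspaces $F_i=\operatorname{span}(u_1,\dots,u_i)$. Let $D_i$ be the Gram determinant of $u_1,\dots,u_i$ with respect to $Q$, with $D_0=1$, and let $r_i=D_i/D_{i-1}$. These numbers depend only on $Q$ and the flag.

We use the LLL algorithm (Lenstra, Lenstra and Lovász [1982]). It takes $O(1)$ operations per swap, and each swap multiplies $\prod_iD_i$ by less than $3/4$. It ends with a *reduced* basis. Such a basis has Gram–Schmidt coefficients in $[-\frac12,\frac12]$ and satisfies

$$r_i\le2r_{i+1},\qquad Q(u_j)\le2^{i-1}r_i\ \ (j\le i),\qquad Q(u_1)\le2^{n-1}Q(z)\ \ (0\ne z\in\mathbb Z^n).\tag{2}$$

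**Lemma 5** *At most $cV^n$ flags belong to a basis that is reduced for some form.*

**Proof:** Let $S$ be the set of nonzero $z\in\mathbb Z^n$ such that $|Mz|/2$ is empty for $M$. Every nonsingular $n\times n$ submatrix of $M$ is the matrix of a corner of $\hat A$. Lemmas 2 and 3 and Proposition 4(2), applied to $M$, therefore give $|S|\le cV$.

Let $u_1,\dots,u_n$ be reduced for $Q$, and let $\|z\|=\sum_j\sqrt{\omega_j}\,|M_jz|$. Choose $v_1,\dots,v_n$ in turn. The vector $v_i$ minimizes $\|z\|$ over the integer points outside $W=\operatorname{span}(v_1,\dots,v_{i-1})$, and among the minimizers it maximizes $\sum_j(M_jz)^2$. One of $u_1,\dots,u_i$ lies outside $W$, and $Q(z)\le\|z\|^2\le2nQ(z)$. So (2) gives $Q(v_i)\le c\,r_i$.

We claim that $v_i\in S$. Suppose that $|Mu|\le|Mv_i|/2$ for an integer $u\ne0$. Then $\|u\|<\|v_i\|$, so $u\in W$ and $v_i\pm u\notin W$. The vectors $M(v_i\pm u)$ have the sign pattern of $Mv_i$, so

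$$\|v_i+u\|+\|v_i-u\|=2\|v_i\|.$$

Both are therefore minimizers. By the parallelogram law, one of them has a larger value of $\sum_j(M_jz)^2$ than $v_i$, a contradiction.

For a set $T$ of $n-i$ indices, consider the integer $\delta_T=\det(u_1,\dots,u_i,(v_j)_{j\in T})$. Hadamard's inequality and (2) give

$$\delta_T^2D_n\le D_i\prod_{j\in T}Q(v_j)\le c\,D_i\,r_{i+1}\cdots r_n=c\,D_n .$$

Up to signs and a common factor, the $\delta_T$ are the Plücker coordinates of $F_i$ in the basis $v_1,\dots,v_n$. The flag is thus determined by an element of $S^n$ and a bounded number of bounded integers. □

For $\tau>0$, write $|z|_\tau=\max_j|B_jz|/\tau_j$. We reach a basis adapted to $\tau$ by deforming the form and keeping the basis reduced, as in the geodesic continued fractions of Lagarias [1994] and Beukers [2014]. Lemma 5 bounds the number of changes.

**Proposition 6** *Given $\tau>0$, one can compute with $O(V^n)$ operations a basis that is reduced for a form $Q$ satisfying $|z|_\tau^2\le Q(z)\le2n|z|_\tau^2$ for all $z\in\mathbb R^n$.*

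**Proof:** Let $1/\epsilon$ be the sum of the squared entries of $B^{-1}\operatorname{diag}(\tau)$. Then

$$Q(z)=\epsilon\sum_jz_j^2+\sum_j(B_jz/\tau_j)^2$$

satisfies the required inequalities. The standard basis is reduced for the first sum. We add the $n$ remaining terms in $n$ stages.

In one stage the form is $Q_\lambda=Q_0+\lambda(az)^2$ for a row $a$ of $B$, and $\lambda$ rises from $0$ to a target value. For a fixed flag we have $D_i(\lambda)=\alpha_i+\beta_i\lambda$, where $\alpha_i>0$, $\beta_0=0$ and

$$\beta_i/\alpha_i=\max_{0\ne z\in F_i}(az)^2/Q_0(z)\qquad(i\ge1).$$

This ratio is nondecreasing in $i$. Put $\tilde D_i=\max(\alpha_i,\beta_i\lambda)$, and for $1\le i<n$ let

$$f_i(\lambda)=\frac{\tilde D_i^{\,2}}{\tilde D_{i-1}\tilde D_{i+1}}.$$

Then $f_i$ is within a factor $4$ of $r_i/r_{i+1}$. As $\lambda$ grows, $\tilde D_{i+1}$, $\tilde D_i$ and $\tilde D_{i-1}$ become linear in this order. So $f_i$ is continuous and is successively constant, proportional to $1/\lambda$, proportional to $\lambda$, and constant. Some of these phases may be absent.

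Suppose that the basis is reduced at $\lambda_0$, so that every $f_i(\lambda_0)\le8$. Advance to the first $\lambda_1>\lambda_0$ at which some $f_i$ equals $16$, or to the target if that comes first. This value is found by solving linear equations. Run LLL for $Q_{\lambda_1}$, and repeat.

If $f_i(\lambda_1)=16$, then $f_i$ has started to increase, so it remains at least $16$ from then on. The flag that we leave is therefore never reduced again in this stage. By Lemma 5, the stage has $O(V^n)$ steps.

It remains to bound each run of LLL. It starts from a basis with $r_i\le64r_{i+1}$. Every sublattice of rank $i$ has an echelon basis with respect to this basis, with last nonzero coordinates $j_1<\dots<j_i$. Its Gram determinant is therefore at least $r_{j_1}\cdots r_{j_i}\ge D_i/c$. Hence $\prod_iD_i$ can fall only by a constant factor, and there are $O(1)$ swaps. □

### 3.2 Listing the Extreme Points

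Let $S$ be a finite set of nonzero integer vectors such that $BS$ has a point on every axis. A *test vector* of $S$ is a vector $\tau>0$ with two properties:

- each $\tau_j$ belongs to $\{|B_jz|:z\in S\}$;
- no $z\in S$ satisfies $|B_jz|<\tau_j$ for all $j$.

There are at most $|S|^n$ test vectors.

**Lemma 7** *Every $\sigma$ that is empty for $B$ satisfies $\sigma\le\tau$ for some test vector $\tau$.*

**Proof:** Let $\tau_j$ be the smallest value $|B_jz|$, $z\in S$, that exceeds $\sigma_j$. It exists because the point on the $j$th axis is not in the box defined by $\sigma$. If $z\in S$ had $|B_jz|<\tau_j$ for all $j$, then $|Bz|\le\sigma$, which is impossible. □

**Theorem 8** *For fixed $d$ and $R$, one can compute with $O(m^{d+1}V(A)^{2n+1})$ operations a list of points of $X$ that contains all $R$-rigid points, and hence all extreme points of $\operatorname{conv}(X)$. A linear description of $\operatorname{conv}(X)$ can be computed with a number of operations polynomial in $m$ and $V(A)$. All numbers that occur have polynomial length.*

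**Proof:** If $n=0$, list the basic feasible solutions. Otherwise treat each corner as follows.

Initialize $S$ with the columns of the adjugate of the integer matrix $(\det G_J)B$. Apply Proposition 6 to each test vector $\tau$ of $S$. If the first basis vector has $|u_1|_\tau<1$, add it to $S$ and start again with the new test vectors. Stop when this no longer happens.

An added vector is new, by the definition of a test vector. By (2), $|u_1|_\tau<2^n|z|_\tau$ for every nonzero integer $z$, so $|Bu_1|/2^n$ is empty. Proposition 4(2) and Lemmas 2 and 3 show that only $O(V)$ vectors can be added. The work for the corner is thus $O(V\cdot V^n\cdot V^n)$. At the end, every test vector has a reduced basis $U$ with $r_1\ge1$, and hence $r_i\ge2^{1-i}$.

Now let $w=(x,z)$ be $R$-rigid, with slack $\sigma=Aw-b$. By Lemmas 1 and 7, there are a corner and a final test vector $\tau$ with $\sigma_J=0$ and $\sigma_K\le dR\tau$. Let $(x^\circ,z^\circ)$ solve $A_{J\cup K}w=b_{J\cup K}$. Then $B(z-z^\circ)=\sigma_K$, so $Q(z-z^\circ)\le c$.

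Since $r_i\ge2^{1-i}$ and the Gram–Schmidt coefficients are bounded, back substitution shows that $U^{-1}(z-z^\circ)$ has bounded entries. Therefore

$$z=U\big(\lfloor U^{-1}z^\circ\rfloor+\delta\big),\qquad x=G_J^{-1}(b_J-H_Jz),\tag{3}$$

for an integer vector $\delta$ with entries in $[-c,c]$. (Formulas of this shape also occur in Eisenbrand and Shmonin [2008].) We list the $O(m^dV^n)$ points (3) and keep the feasible ones.

If $X\ne\emptyset$, then $\operatorname{conv}(X)$ is a pointed polyhedron with recession cone $\{u:Au\ge0\}$ (Meyer [1974]). It is thus generated by our list and this cone. In fixed dimension, a linear description follows by enumerating subsets of at most $d$ generators.

Finally we check the lengths. The entries of the test vectors are integer multiples of $1/\det G_J$ and never exceed their initial bounds. All forms in Proposition 6 lie between $\epsilon\sum_jz_j^2$ and the final form, so all reduced bases have polynomial length. Each $\lambda_1$ is computed from the current basis and $Q_0$, without reference to the value of $\lambda_0$. Every other number is a bounded number of operations away from these quantities and the input. □

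## 4 Extended Formulations for Tame Families

In this section $\Gamma$ is tame, $h$ is fixed, and constants may depend on both. If $A$ is the matrix of a $\gamma$-set with a bounded number of variables, then $V(A)$ is bounded.

We show that the root coordinate of an extreme point is already pinned down by a bounded number of rows. This plays the role that the finiteness of building blocks plays in Aschenbrenner and Hemmecke [2007].

**Lemma 9** *There are constants $N^*$ and $R$ with the following property. Let $A$ be the matrix of a $\gamma$-set, $\gamma\in\Gamma$, whose variables are arranged in a tree of depth at most $h$. Let $\sigma$ be finite and empty for $A$. Then $A$ has a submatrix $A'$ with at most $N^*$ rows and columns such that:*

1. *$A'$ contains the root column and all nonzero entries of its rows;*
2. *the restriction of $\sigma/R$ to these rows is empty for $A'$.*

**Proof:** Ignore zero rows, and assign each other row to the deepest variable in its support. For a node $v$, let $P_v$ be its set of proper ancestors, and let $T_v$ be the subtree rooted at $v$. We prove the following by induction on $i$, with constants $N_i$ and $R_i$, starting from $N_0=R_0=1$.

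*Claim.* If $T_v$ has depth at most $i$, there are a set $U_v\subseteq T_v$ containing $v$ and a set $S_v$ of rows assigned to $T_v$, both of size at most $N_i$, such that:

- the rows of $S_v$ are supported on $P_v\cup U_v$;
- every direction on $P_v\cup U_v$ with $|Au|\le\sigma/R_i$ on $S_v$ extends to a direction on $P_v\cup T_v$ with $|Au|\le\sigma$ on all rows assigned to $T_v$.

The rows assigned to $v$ itself have at most $(2\nu+3)^h$ different coefficient vectors. For each such vector, put into $S_v$ a row with the smallest $\sigma_j$. If $v$ is a leaf, take $U_v=\{v\}$, and we are done.

Otherwise apply the induction hypothesis to each child $e$ of $v$. Write the rows of $S_e$ as $Y_eu'+W_eu_e$, where $u'$ is indexed by $P_e=P_v\cup\{v\}$ and $u_e$ by $U_e$. Let $\sigma^e$ be the restriction of $\sigma/R_{i-1}$ to $S_e$.

The vector $\sigma^e$ is empty for $W_e$. Indeed, suppose that $u_e\ne0$ and $|W_eu_e|\le\sigma^e$. Taking $u'=0$, we could extend this direction to $T_e$ by the induction hypothesis, and by zero to all other variables. This would contradict the emptiness of $\sigma$.

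In particular $W_e$ has full column rank. By Proposition 4 we can choose $\tau^e\in\mathcal K(W_e)$ with $\sigma^e\le\tau^e$. The vector $\tau^e/\eta$ is empty for $W_e$, where $\eta$ depends only on $N_{i-1}$.

The *type* of $e$ consists of the matrix $(Y_e\ W_e)$, the indication of its integer columns, and $\tau^e$. The matrices have bounded size, their entries take at most $2\nu+3$ values, and $|\mathcal K(W_e)|$ is bounded because $\Gamma$ is tame. So the number of types is bounded.

For each type and each row index $j$ of its matrix, *mark* a child of that type with $\sigma^e_j$ smallest. Let $U_v$ consist of $v$ and the sets $U_e$ of the marked children. Add their sets $S_e$ to $S_v$, and put $R_i=2\eta R_{i-1}$.

Consider a direction as in the claim. It satisfies the bounds for all rows assigned to $v$. Each marked child $e$ satisfies

$$|Y_eu'+W_eu_e|\le\sigma^e/2\eta\le\tau^e/2\eta .$$

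If $e$ and $e'$ are marked and have the same type, subtraction gives $|W_e(u_e-u_{e'})|\le\tau^e/\eta$. Hence $u_e=u_{e'}$.

By the choice of the marks, this common vector satisfies $|Y_eu'+W_eu_e|\le\sigma^e$ for *every* child $e$ of that type. Assign it to the unmarked children of that type as well, and extend inside each $T_e$ by the induction hypothesis. This proves the claim.

At the root, let $A'$ have rows $S_v$ and columns $U_v$, and take $N^*=N_h$ and $R=R_h$. A nonzero direction violating statement 2 would extend to one contradicting the emptiness of $\sigma$. □

**Theorem 10** *Let $\Gamma$ be tame and $h$ fixed. For $\gamma\in\Gamma$ and a $\gamma$-set $X$ of depth at most $h$, one can minimize any rational linear function over $X$, and write down an extended formulation of $\operatorname{conv}(X)$, with $N^{O(1)}$ operations on numbers of polynomial length.*

**Proof:** A suitable forest is found in polynomial time by trying all roots of each connected component recursively. We argue by induction on $h$. Components are handled separately, so assume that the forest is a tree.

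Let $w$ be an extreme point of $\operatorname{conv}(X)$. Apply Lemma 9 to $\sigma=Aw-b$. The restriction of $w$ is then an $R$-rigid point of the subsystem defined by $A'$. This matrix has full column rank, so it is determined by its rows.

There are $O(N^{N^*})$ such subsystems. Theorem 8 handles each in $O(1)$ operations, since $\Gamma$ is tame. We obtain a set $\Omega$ of $O(N^{N^*})$ values that contains the root coordinate of every extreme point.

For $\omega\in\Omega$, let $X_\omega$ be the subset of $X$ with root coordinate $\omega$. After checking the rows that involve only the root, $X_\omega$ is a product of $\gamma$-sets of depth at most $h-1$. By induction we decide whether it is empty and obtain an extended formulation of its convex hull. If every $X_\omega$ is empty, so is $X$. Otherwise

$$\operatorname{conv}(X)=\operatorname{conv}\Big(\bigcup_{\omega\in\Omega}X_\omega\Big)+\{u:Au\ge0\}.$$

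The disjunctive formulation of Balas [1979], applied to the nonempty sets $\operatorname{conv}(X_\omega)$ and added to this cone, is an extended formulation of $\operatorname{conv}(X)$.

If the minimum of a linear function over $X$ exists, it is attained at an extreme point. It is therefore the best of the minima over the sets $X_\omega$. To detect unboundedness beforehand, minimize the function over the polytope $\{u:Au\ge0,\ -1\le u\le1\}$. This is a $\gamma$-set of the same depth with no integer variables, so the same recursion applies.

The recursion has $h$ levels. Each level multiplies the work by a polynomial and increases the lengths of the numbers polynomially. □

## 5 Lower Bounds for Wild Families

We now show that a corner with many members in $\mathcal D(B)$ provides a numeration system in which a subsystem of bounded size can read any chosen digit. Continued fractions are used for related encodings by Nguyen and Pak [2022] and Hieronymi et al. [2021]. Here the encoding has to come from an arbitrary corner.

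A **$k$-chain** of a corner consists of positive empty vectors $\sigma^0,\dots,\sigma^k$ and a set $I\subseteq K$ with the following properties. The entry $\sigma^i_j$ is nondecreasing in $i$ for $j\in I$ and nonincreasing in $i$ for $j\in K\setminus I$. In addition,

$$\prod_{j\in I}\sigma^i_j\prod_{j\in K\setminus I}\sigma^{i-1}_j\ \ge\ (2k)^n\Delta\qquad(1\le i\le k).\tag{4}$$

**Lemma 11** *If $|\mathcal D(B)|$ is large enough in terms of $n$ and $k$, then the corner has a $k$-chain.*

**Proof:** Let $g$ be a large integer. Apply the Erdős–Szekeres theorem to each coordinate in turn. If $\mathcal D(B)$ is large enough, this gives distinct members $\tau^0,\dots,\tau^{gk}$ that are monotone in every coordinate. Let $I$ be the set of nondecreasing coordinates, and put $\sigma^i=\tau^{gi}/\theta$. These vectors are empty, and

$$(2\theta)^{-n}\Delta\le\Pi\sigma^i\le\Delta.$$

From $\sigma^{i-1}$ to $\sigma^i$, the changes in the binary logarithms of the entries have absolute values summing to at least $g$. Their signed sum is at least $-n\log_2(2\theta)$. So the product of the entries in $I$ grows by a factor of at least $2^{g/2}(2\theta)^{-n/2}$. The left side of (4) is this growth factor times $\Pi\sigma^{i-1}$, so (4) holds for large $g$. □

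**Lemma 12** *Suppose that a corner of a $\gamma$-set with $d$ variables has a $k$-chain. Then there are $k$ linear systems, called readers, in variables $x,y,y'\in\mathbb R^p\times\mathbb Z^n$ and $\beta\in\{0,1\}$. Each has $O(d)$ constraints, with entries in $\{0,\pm1,\pm\gamma_1,\dots,\pm\gamma_\nu\}$, and:*

1. *for each $x$, each reader has at most one solution $(y,y',\beta)$;*
2. *for each $(\beta_1,\dots,\beta_k)\in\{0,1\}^k$ there is an $x$ such that, for every $i$, reader $i$ has a solution with $\beta=\beta_i$.*

**Proof:** By (4) and Minkowski's theorem, for $1\le i\le k$ there is a nonzero direction $a^i$ with $A_Ja^i=0$ and

$$|A_ja^i|\le\sigma^i_j/2k\ \ (j\in I),\qquad |A_ja^i|\le\sigma^{i-1}_j/2k\ \ (j\in K\setminus I).\tag{5}$$

Choose one that minimizes $\sum_{j\in K}|A_ja^i|$.

For $0\le i\le k$, let $\mathcal C_i(x,y)$ be the system

$$A_Jy=0,\qquad |A_j(x-y)|\le\sigma^i_j/2\ \ (j\in I),\qquad |A_jy|\le\sigma^i_j/2\ \ (j\in K\setminus I).$$

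For given $x$ it has at most one solution $y$, because two solutions differ by a direction $u$ with $A_Ju=0$ and $|A_Ku|\le\sigma^i$. If $x=\sum_l\beta_la^l$, then (5) and the monotonicity of the chain show that $y=\sum_{l>i}\beta_la^l$ is a solution.

Reader $i$ contains $\mathcal C_{i-1}(x,y)$ and $\mathcal C_i(x,y')$. It also requires that $A_j(y-y')$ lie between $0$ and $A_ja^i$ for each $j\in K$. By the minimality of $a^i$, this forces $y-y'\in\{0,a^i\}$.

Some integer coordinate of $a^i$ is nonzero. Let $\varphi$ be this coordinate function, with its sign chosen so that $\varphi(a^i)\ge1$. Complete the reader with

$$\beta\le\varphi(y-y'),\qquad 1-\beta\le\varphi(a^i)-\varphi(y-y').$$

These inequalities force $\beta=0$ if $y-y'=0$ and $\beta=1$ if $y-y'=a^i$, and those values are feasible. Both statements follow, with $x=\sum_l\beta_la^l$ in statement 2. The vectors $\sigma^i$ and $a^i$ enter only through right-hand sides and signs, so the entries are as claimed. □

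**Theorem 13 (Dichotomy)** *Let $\Gamma\subseteq\mathbb Z^\nu$.*

1. *If $\Gamma$ is tame, then for every fixed $h$, linear optimization over $\gamma$-sets of depth at most $h$, $\gamma\in\Gamma$, takes $N^{O(1)}$ operations on numbers of polynomial length. An extended formulation of the convex hull can be written down within the same bound.*
2. *If $\Gamma$ is wild, there is an $h$ with the following properties. For every $k\ge2$ there are a $\gamma\in\Gamma$ and a bounded $\gamma$-set, of depth at most $h$ and size $O(k^2)$, whose convex hull has no extended formulation with fewer than $1.5^k$ inequalities. For every 3-CNF formula with $k$ clauses there are a $\gamma\in\Gamma$ and a $\gamma$-set, of depth at most $h$ and size $O(k)$, that is nonempty exactly when the formula is satisfiable.*

**Proof:** Part 1 is Theorem 10.

For part 2, there is a $d$ for which $\gamma$-sets with at most $d$ variables have arbitrarily many extreme points. Among rows with equal coefficients we may keep only the tightest, which leaves at most $(2\nu+3)^d$ rows. By Proposition 4, there are corners with $|\mathcal D(B)|$ arbitrarily large. Lemmas 11 and 12 then provide readers for any number of bits.

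We build sets with one common vector $x$, restricted to a box that contains all the sums $\sum_l\beta_la^l$. Apart from $x$, the variables form disjoint blocks, and each block contains at most three readers with their own variables. The linear relaxation is bounded, because $A_{J\cup K}$ is nonsingular. By Lemma 12(1), all copies of reader $i$ return the same bit $\beta_i$. By Lemma 12(2), the readers allow every bit vector. In both constructions below, the depth is at most $d+3(2d+1)$.

For the first statement, take one block for each pair $i<l$. It contains readers $i$ and $l$ and a variable $\pi_{il}$ with

$$0\le\pi_{il}\le\beta_i,\qquad \pi_{il}\le\beta_l,\qquad \pi_{il}\ge\beta_i+\beta_l-1 .$$

The convex hull projects onto the correlation polytope

$$\operatorname{conv}\{(\beta,(\beta_i\beta_l)_{i<l}):\beta\in\{0,1\}^k\}.$$

Every extended formulation of this polytope has at least $1.5^k$ inequalities (Kaibel and Weltge [2015]).

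For the second statement, take one block for each clause. It contains the readers of the variables in the clause and the usual inequality expressing the clause. □

## 6 Two and Three Divisible Coefficients

We use the following result of Bogart, Goodrick and Woods [2017, Theorem 1.15]. Suppose that $S_t\subseteq\mathbb Z^n$, $t\in\mathbb N$, is defined from linear inequalities with coefficients in $\mathbb Z[t]$, by Boolean operations and by quantifiers over integer variables other than $t$. Then there is a function $g$ such that $|S_t|=g(t)$ whenever $S_t$ is finite. For large $t$, this function agrees with a polynomial on each residue class modulo a fixed period.

**Theorem 14** *For any $\gamma_1,\dots,\gamma_\nu\in\mathbb Z[t]$, the family $\{(\gamma_1(t),\dots,\gamma_\nu(t)):t\in\mathbb N\}$ is tame. In particular, the conclusion of Theorem 10 holds for all sets of fixed depth with entries in $\{0,\pm1,\pm C\}$, with bounds independent of $C$.*

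**Proof:** Fix $d$. After removing repeated rows, only finitely many matrices $A(t)$ over $\mathbb Z[t]$ and pairs $(J,K)$ need to be considered. By Lemma 2 and Proposition 4, it suffices to bound $\kappa(B(t))$ for each of them, over the values of $t$ at which $(J,K)$ is a corner.

Scaling does not change $\kappa$. After multiplying by $\det G_J(t)$, we may therefore assume that $B(t)$ has entries in $\mathbb Z[t]$. We may also assume that its determinant vanishes for only finitely many $t$. Let

$$S_t=\{z\in\mathbb Z^n\setminus\{0\}:\ |B(t)z|/2\text{ is empty for }B(t)\}.$$

This family is definable in the sense above.

Fix $t$ with $\Delta\ne0$. The lattice $B\mathbb Z^n$ contains $\Delta$ times each unit vector, so $|B_jz|<2\Delta$ for $z\in S_t$. Classify each integer $B_jz$ by its sign and, if it is nonzero, by the interval $[1.5^i,1.5^{i+1})$ that contains its absolute value. If $z,z'\in S_t$ have the same classes for all $j$, then $|B(z-z')|\le|Bz|/2$, so $z=z'$. Hence

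$$|S_t|=O(\log^n(t+2)).$$

A polynomial that grows no faster than this along a residue class is constant. So $|S_t|$ is bounded.

The set $BS_t$ contains the shortest lattice points on each axis, so Lemma 7 applies to $S_t$. For each test vector $\tau$, the vector $\tau/2$ is empty. Otherwise, a nonzero $z$ minimizing $\sum_j|B_jz|$ subject to $|Bz|\le\tau/2$ would belong to $S_t$, contrary to the definition of a test vector.

Thus $\Pi\tau\le2^n\Delta$ for each test vector. Lemma 7 now gives $\kappa(B(t))\le2^n|S_t|^n$, which is bounded. □

**Example 1 (continued)** Let $0<L<C$ be arbitrary integers. Suppose that the Euclidean algorithm on $(C,L)$ takes $\ell$ steps, with remainders $e_0=L>e_1>\dots>e_\ell=0$. Let $q_0=1,q_1,\dots,q_\ell$ be the denominators of the convergents of $L/C$.

We recall three classical facts, valid wherever the indices are defined:

- $q_{i+2}\ge2q_i$;
- $q_{i+1}e_i\ge C/2$;
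- every nonzero $z\in\mathbb Z^2$ with $|z_1|<q_{i+1}$ has $|Cz_2-Lz_1|\ge e_i$.

Let $g=2\lceil\log_2(32k^2)\rceil$, and suppose that $\ell>gk$. By the third fact, the vectors

$$\sigma^i=\big(Lq_{gi+1}/2,\ \ e_{gi}/2\big),\qquad 0\le i\le k,$$

are empty. By the first two,

$$\sigma^i_1\sigma^{i-1}_2\ge2^{g/2}LC/8\ge(2k)^2\Delta .$$

These vectors therefore form a $k$-chain, with $I$ the first coordinate. □

**Theorem 15**

1. *A family of pairs $0<L<C$ is wild if the number of steps of the Euclidean algorithm is unbounded on it.*
2. *The family of all pairs $(L,C)$ with $L\mid C$ is wild. For some fixed $h$, it is NP-complete to decide whether a set (1) of depth at most $h$, with entries in $\{0,\pm1,\pm L,\pm C\}$ and $L\mid C$, is nonempty.*

**Proof:** In part 1, Example 1 gives $k$-chains for every $k$. The construction in Theorem 13(2) then yields sets that violate Theorem 13(1), so the family is not tame.

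For part 2, consecutive Fibonacci numbers $F<F'$ with $O(k\log k)$ digits give a $k$-chain in Example 1. The vectors $a^i$ are found by integer programming in fixed dimension (Lenstra [1983]). So the constructions in Theorem 13(2) run in polynomial time, and they have entries in $\{0,\pm1,\pm F,\pm F'\}$.

Put $L=F$ and $C=FF'$. For each variable $w_j$, add a continuous variable $w'_j$ with $Lw'_j=Cw_j$. Replace every term $\pm F'w_j$ by $\pm w'_j$. The new set is linearly isomorphic to the old one and has the required entries. Inserting $w'_j$ directly below $w_j$ in the tree at most doubles the depth.

Both the lower bound on extended formulations and the reduction from 3-SAT therefore carry over. Membership in NP is standard. □

## 7 Conclusions and Future Directions

For a fixed number of large coefficients, bounded numbers of extreme points in each fixed dimension already imply compact formulations and data-independent algorithms at every fixed depth. If this boundedness fails, extended formulations of superpolynomial size are unavoidable at some fixed depth.

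In particular, two divisible magnitudes are tractable at fixed depth however they are placed. The tractability of mixing sets with three or more divisible capacities depends on where the capacities appear in the matrix.

The exponents in Theorem 10 depend on $\Gamma$ and $h$, and we have not tried to make them practical. Nor does the theorem give an explicit list of facets comparable to the two-level mixing inequalities. It would be useful to know how the exponent must grow with the depth when the entries are $0$, $\pm1$ and $\pm C$.

Theorems 14 and 15 also leave room for a purely arithmetic description of the tame families. Finally, the lower bound in Theorem 13 uses the freedom to place coefficients anywhere. A dichotomy for each fixed arrangement of the coefficients would be a finer result.
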